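\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{On Nested Monte Carlo Without Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for nested Monte Carlo with Lipschitz nonlinearities are usually proved for square-integrable samples. We show that a finite moment of any order $p\in(1,2)$ is enough, and that nesting then costs only a constant factor. At every fixed depth $D$, a single estimator that needs no tuning has mean squared error $O(T^{-2(1-1/p)})$ at expected cost $O(T)$. This is the minimax rate for estimating an ordinary mean. Schemes that choose their sample sizes without looking at the samples, including multilevel Monte Carlo and its randomized variants, need more samples by a factor of order at least $\log^D(1/\varepsilon)$ to reach error $\varepsilon$. With only a first moment, our construction gives an unbiased estimator of finite expected cost. We also prove that, for a single nesting, Lipschitz functions are the only ones that admit an unbiased estimator in this generality.
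\end{abstract}

\section{Introduction}

Experimental design, risk management and probabilistic programming all lead to quantities of the form $I=\E[f(y,\gamma(y))]$, where $\gamma(y)=\E[\phi(y,z)\mid y]$ is itself intractable. Rainforth, Cornish, Yang and Wood \cite{rcyw} analysed the nested Monte Carlo (NMC) estimator, which uses $N$ outer samples with $M$ inner samples each. Their rate theorem gives mean squared error (MSE) $O(1/N+1/M)$ when $f$ is Lipschitz and both $\phi$ and $f(y,\gamma(y))$ are square integrable. In terms of the budget $T=NM$, this is at best $O(T^{-1/2})$. They also gave a consistency theorem and an impossibility theorem for unbiased estimation.

The rate has since been improved. Smooth $f$ and repeated nesting are treated in \cite{rcyww}. Under the original assumptions, multilevel Monte Carlo (MLMC) has MSE $O(T^{-1}\log^2T)$ \cite{giles,lp}, and randomizing its level can remove the bias \cite{bg}. For Lipschitz functions at any fixed depth, Syed and Wang \cite{sw} give an unbiased estimator with mean absolute error $\varepsilon$ at cost $O(\varepsilon^{-2-\delta})$, for any $\delta>0$. Sun, Wang and Blanchet \cite{swb} reach the same cost with deterministic levels. Inner sample sizes can also be chosen adaptively \cite{gh}. For bounded samples, Nguyen \cite{nguyen}, building on Dewasurendra \cite{dew}, finds sharp gaps between adaptive and preassigned sampling.

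These rates assume at least a finite variance. That assumption often fails when $\phi$ contains an importance weight or a heavy-tailed loss. If only a moment of order $p\in(1,2)$ is bounded, the minimax MSE for an ordinary mean is of order $T^{-2(1-1/p)}$ \cite{bcl,dllo}. We ask how much more a nested expectation costs.

Our main result, Theorem~\ref{thm:rate}, is that it costs only a constant factor more, at any fixed depth and in any dimension. The rate cannot be obtained by truncating or retuning the multilevel schemes of \cite{giles,lp,bg,sw,swb}: we prove that every scheme with a fixed sampling design loses at least one logarithmic factor in cost per nesting. Under the original assumptions of \cite{rcyw}, our estimator matches the known rate $O(T^{-1}\log^2T)$, which we do not improve. At the other endpoint, $p=1$, we determine exactly which $f$ can be estimated without bias.

The construction uses several existing devices: multilevel differences \cite{giles} and their randomization \cite{mcleish,rg}, a dyadic splitting of the integrand by magnitude as in \cite{heinrich}, inverse binomial sampling \cite{haldane}, and Poisson sample counts as in \cite{nguyen}. Our data-driven threshold is in the spirit of \cite{wzzz}. The new step is to let one coin decide both whether an outer sample is examined and how many inner samples it receives. The selection probability and the cost then cancel, and the number of levels needed for the largest samples no longer grows with $T$.

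\section{Problem Formulation}

Let $y_0,\dots,y_D$ be random elements of standard Borel spaces. Let $\phi$ and $f_0,\dots,f_{D-1}$ be measurable functions with values in Euclidean spaces. Define
\begin{align*}
\gamma_D(y_{0:D-1})&=\E[\phi(y_{0:D})\mid y_{0:D-1}],\\
\gamma_d(y_{0:d-1})&=\E[f_d(y_{0:d},\gamma_{d+1}(y_{0:d}))\mid y_{0:d-1}],\qquad 0\le d<D.
\end{align*}
The target is $I=\gamma_0$. The setting of \cite{rcyw} is $D=1$, with $(y_0,y_1)=(y,z)$.

A \emph{scheme} may evaluate $\phi$ and the $f_d$ freely, but learns about the distribution only by sampling. Drawing $y_d$ from its conditional law, given a history $y_{0:d-1}$ that has already been generated, costs one unit. A scheme may be randomized and adaptive, and it must halt almost surely.

Except in Section~\ref{sec:bias}, we assume that each $f_d$ is $K$-Lipschitz in its last argument. Put
\[
\sigma_p=\Big\|\Big(|\phi|^2+\sum_{d<D}|f_d(y_{0:d},0)|^2\Big)^{1/2}\Big\|_p .
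\]
For $D=1$, the condition $\sigma_2<\infty$ is equivalent to the moment assumption of \cite{rcyw}, because $|f(y,\gamma)-f(y,0)|\le K|\gamma|$. The letter $C$ denotes constants that depend only on $D$ and $K$.

Section~\ref{sec:reform} rewrites $I$ as a sum of ordinary expectations, and Section~\ref{sec:conv} derives the convergence theorems. Section~\ref{sec:bias} characterizes unbiased estimability, and Section~\ref{sec:tight} gives the lower bounds. All proofs are in the appendices.

\section{Reformulation to a Sum of Ordinary Expectations}\label{sec:reform}

We first normalize the problem. Replace $\phi$ by $(f_0(y_0,0),\dots,f_{D-1}(y_{0:D-1},0),\phi)$, and replace $f_d$ by
\[
(a_0,\dots,a_d,w)\mapsto\big(a_0,\dots,a_{d-1},\ a_d+f_d(y_{0:d},w)-f_d(y_{0:d},0)\big).
\]
By backward induction, the new $\gamma_d$ is $(f_0(\cdot,0),\dots,f_{d-1}(\cdot,0),\gamma_d)$, so $I$ is unchanged. The new Lipschitz constant is at most $K+1$. We may therefore assume that $f_d(\cdot,0)=0$ and $\sigma_p=\|\phi\|_p$.

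Write $I(\phi)$ and $\gamma_1(y;\phi)$ to show the dependence on the integrand. Then
\begin{equation}\label{eq:stab}
I(0)=0,\qquad |I(\phi)-I(\phi')|\le K^D\,\E|\phi-\phi'|.
\end{equation}
Given $y_0=y$, computing $\gamma_1(y;\phi)$ is a problem of the same kind with depth $D-1$. We write $\phi_t=\phi\one\{|\phi|\le t\}$.

For $\kappa>0$, define $\psi_\kappa(0)=0$ and
\[
\psi_\kappa(x)=x^2\big(1+\kappa^{-1}\log(1/x)\big)^\kappa\quad(0<x\le1),\qquad \psi_\kappa(x)=x\quad(x>1).
\]
Let $\psi_0(x)=\min(x^2,x)$. Each $\psi=\psi_\kappa$ is continuous and satisfies
\begin{equation}\label{eq:shape}
\psi(x)=x\text{ for }x\ge1,\qquad \psi(x)/x\text{ is nondecreasing},\qquad \psi(x)/x^2\text{ is nonincreasing}.
\end{equation}
In particular, $x^2\le\psi(x)\le x$ on $[0,1]$. Set $\kappa_D=5(2^D-1)$, so that $\kappa_0=0$ and $\kappa_D=2\kappa_{D-1}+5$.

We now define, recursively in $D$, an estimator $A_D(T,\tau)$ with an integer budget $T\ge1$ and a threshold $\tau>0$. The estimator $A_0(T,\tau)$ is the average of $T$ independent copies of $\phi_\tau$. For $D\ge1$, write $\kappa=\kappa_{D-1}$ and proceed as follows, using fresh samples at every step.

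\begin{enumerate}
\item \emph{The coin.} To toss the $t$-coin at $y$, complete a path from $y_0=y$ and report heads with probability $\psi_\kappa(|\phi_t|/t)$.

\item \emph{The inner estimate.} Given $y$ and an integer $m\ge1$, let $G$ be the number of tosses of the $t$-coin needed to obtain $m$ heads. Put $s_m=\sqrt m\,(1+\log m)^{\kappa/2}$. Use $A_{D-1}(G,ts_m)$ to obtain estimates $u$ of $\gamma_1(y;\phi_t)$ and $u'$ of $\gamma_1(y;\phi_{t/2})$. Set
\[
R_{t,m}=\frac Gm\big(f_0(y,u)-f_0(y,u')\big).
\]

\item \emph{The increment.} For $k\ge0$, draw $y_0$ and toss its $t$-coin once. On tails, set $\Delta_{t,k}=0$. On heads, set $\Delta_{t,k}=R_{t,2^k}-R_{t,2^{k-1}}$, with both terms computed at this $y_0$ and with $R_{t,1/2}=0$.

\item \emph{The estimator.} Put $t_j=\tau2^{-j}$ for $j\in\Z$. Call a pair $(j,k)$ \emph{retained} if $j\ge0$ and $0\le k\le2j$. All other pairs with $k\ge0$ are \emph{omitted}. For the retained pairs, let $N_{jk}$ be independent Poisson variables with means $n_{jk}=T2^{-k}(1+j)^{-3}$. Using independent copies of the increments, set
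\[
A_D(T,\tau)=\sum_{(j,k)\text{ retained}}\frac1{n_{jk}}\sum_{i=1}^{N_{jk}}\Delta_{t_j,k}^{(i)}.
\]
\end{enumerate}
Since $\sum n_{jk}<\infty$, only finitely many increments are generated.

\begin{proposition}\label{prop}
Suppose that $\E|\phi|<\infty$.
\begin{enumerate}
\item[(a)] For $D\ge1$, the increment $\Delta_{t,k}$ has expected cost at most $C2^k$. For every $\tau>0$,
\[
I=\sum_{j\in\Z}\sum_{k\ge0}\E\Delta_{t_j,k},\qquad
\sum_{j\in\Z}\sum_{k\ge0}\E|\Delta_{t_j,k}|\le C\,\E|\phi|.
\]
\item[(b)] For $D\ge0$, the estimator $A_D(T,\tau)$ has expected cost at most $CT$, and
\begin{equation}\label{eq:master}
\|A_D(T,\tau)-I\|_2\le C\frac\tau T\big(\sqrt B+B\big),\qquad B=T\,\E\psi_{\kappa_D}(|\phi|/\tau).
\end{equation}
\end{enumerate}
\end{proposition}

The logarithms in \eqref{eq:master} are logarithms of $\tau/|\phi|$ and not of $T$. Any moment of order $p<2$ absorbs them.

\section{Convergence of the Adaptive Estimator}\label{sec:conv}

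Part (a) of the proposition turns the nested problem into a single expectation, assuming only integrability.

\begin{theorem}\label{thm:as}
For each $D$ there is a scheme of expected cost at most $C$ whose output $Y$ satisfies $\E|Y|\le C\sigma_1$ and $\E Y=I$ whenever $\sigma_1<\infty$. The average of $N$ independent copies of $Y$ converges to $I$ almost surely, at a total cost that is almost surely $O(N)$.
\end{theorem}

\begin{remark}
The corresponding unbiasedness result in \cite[Theorem 2.4]{sw} assumes a second moment. For Lipschitz $f$, Theorem~\ref{thm:as} also replaces the unspecified sample-size schedule of \cite[Theorem 1]{rcyw} by an explicit procedure.
\end{remark}

To obtain a rate, we must choose $\tau$. Let $\psi=\psi_{\kappa_D}$, draw $T$ independent copies $X_1,\dots,X_T$ of $|\phi|$, and let $S$ be the unique positive solution of
\begin{equation}\label{eq:pilot}
\sum_{i=1}^T\psi(X_i/S)=1,
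\end{equation}
with $S=0$ if all the $X_i$ vanish. Let $S'$ be an independent copy of $S$, and put $\tau=\min(S,S')$. Our estimator is $\hat I_T=A_D(T,\tau)$, computed from fresh samples, with $\hat I_T=0$ if $\tau=0$. For $D=1$ we make a small modification, given in Appendix~\ref{app:rate}, which is needed only for the exponent of the logarithm in \eqref{eq:rate2}.

\begin{theorem}\label{thm:rate}
The estimator $\hat I_T$ uses no knowledge of $p$, $\sigma_p$ or $K$, and has expected cost at most $CT$. Simultaneously for all $p\in(1,2)$,
\begin{equation}\label{eq:rate}
\E|\hat I_T-I|^2\le C_p\,\sigma_p^2\,T^{-2(1-1/p)},
\end{equation}
where $C_p=C(2-p)^{-2\kappa_D/p}$. At the endpoint $p=2$,
\begin{equation}\label{eq:rate2}
\E|\hat I_T-I|^2\le C\sigma_2^2\,\frac{\log^{a}(eT)}T,
\end{equation}
with $a=2$ for $D=1$ and $a=\kappa_D$ in general.

At an additional expected cost of at most $C$, the estimator can be made exactly unbiased. Its mean absolute error is then at most a constant times the square roots of these bounds.
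\end{theorem}

Thus root mean squared error $\varepsilon$ costs $O(\varepsilon^{-p/(p-1)})$ samples at every fixed depth. The constants do not depend on the dimensions of the samples or of the function values.

\section{The Inherent Bias of Non-Lipschitz Nesting}\label{sec:bias}

Theorem 3 of \cite{rcyw} excludes schemes that are unbiased for all integrable $f$ at once, subject to a condition on the sign of the inner bias. We instead fix $f$ and let the model vary. No side condition is then needed, and the answer is exact.

Let $D=1$, $\phi(y,z)=z\in\R^r$ and $I=\E f(\gamma(y))$. Call a scheme \emph{unbiased for $f$} if its output is integrable with mean $I$ under every model in which $\E|z|$ and $\E|f(\gamma(y))|$ are finite. No restriction is placed on its variance or its expected cost.

\begin{theorem}\label{thm:bias}
A measurable function $f\colon\R^r\to\R$ admits an unbiased scheme if and only if it is Lipschitz. The condition remains necessary if the law of $y$ is known and every conditional law of $z$ has finite support.
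\end{theorem}

\begin{remark}
The class of models matters. If $z$ is assumed to have finite variance, then $f(w)=w^2$ is estimated without bias by the product of two conditionally independent draws. Our proof of necessity iterates the rare-jump perturbation that Jacob and Thiery \cite{jt} used to rule out nonnegative unbiased estimators. Here the estimator may take either sign.
\end{remark}

\section{Verification of Tightness}\label{sec:tight}

We say that a scheme has a \emph{fixed design} if it works as follows. It first chooses a finite tree of draws, possibly at random. The law of this tree may depend on $T$, $p$, $\sigma_p$ and the functions $f_d$, but not otherwise on the model. The scheme then generates the draws and returns an arbitrary measurable function of the tree, the values of $\phi$ at its leaves, and evaluations of the functions $f_d(y_{0:d},\cdot)$ at its nodes.

This class contains NMC, MLMC with prescribed level sizes, and the classical estimators of \cite{bg,sw,swb}. It also contains every truncated or robustly averaged version of them.

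\begin{theorem}\label{thm:lower}
Let $D\ge1$, $1<p<2$ and $T\ge1$. Consider the models of depth $D$ with $K\le3$ and $\sigma_p\le1$, and a scheme whose expected cost is at most $T$ on each of them. For some $c>0$ depending only on $D$:
\begin{enumerate}
\item[(a)] its worst-case MSE is at least $c\,T^{-2(1-1/p)}$;
\item[(b)] if it has a fixed design, its worst-case MSE is at least $c\,\big(\log^D(eT)/T\big)^{2(1-1/p)}$.
\end{enumerate}
\end{theorem}

Part (a) is the classical bound for an ordinary mean \cite{dllo}, restated for random cost. It shows that \eqref{eq:rate} is optimal. By part (b), a fixed design needs $\Omega(\varepsilon^{-p/(p-1)}\log^D(1/\varepsilon))$ samples for error $\varepsilon$.

\section{Conclusions}

For $1<p<2$, a Lipschitz nested expectation of fixed depth has the same minimax rate as an ordinary mean, and no fixed design attains this rate. Under a first moment alone, the Lipschitz condition is exactly what makes unbiased estimation of a single nesting possible. Our constants grow quickly with the depth, and we have not optimized the logarithmic exponent at $p=2$ for $D\ge2$. The results concern sample complexity, and we have not tested the estimator numerically.

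\begin{thebibliography}{99}
\bibitem{rcyw} T.~Rainforth, R.~Cornish, H.~Yang, and F.~Wood. On the pitfalls of nested Monte Carlo. arXiv:1612.00951, 2016.
\bibitem{rcyww} T.~Rainforth, R.~Cornish, H.~Yang, A.~Warrington, and F.~Wood. On nesting Monte Carlo estimators. In \emph{ICML}, 2018.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24, 2015.
\bibitem{lp} V.~Lemaire and G.~Pag\`es. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli}, 23, 2017.
\bibitem{bg} J.~H. Blanchet and P.~W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.
\bibitem{sw} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{ICML}, 2023.
\bibitem{swb} Y.~Sun, G.~Wang, and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
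\bibitem{gh} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7, 2019.
\bibitem{nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{dew} P.~Dewasurendra. When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, doi:10.5281/zenodo.25687000, 2026. Cited as described in \cite{nguyen}.
\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2016.
\bibitem{mcleish} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17, 2011.
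\bibitem{rg} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63, 2015.
\bibitem{heinrich} S.~Heinrich. Quantum summation with an application to integration. \emph{Journal of Complexity}, 18, 2002.
\bibitem{haldane} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 33, 1945.
\bibitem{wzzz} L.~Wang, C.~Zheng, W.~Zhou, and W.-X. Zhou. A new principle for tuning-free Huber regression. \emph{Statistica Sinica}, 31, 2021.
\bibitem{jt} P.~E. Jacob and A.~H. Thiery. On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43, 2015.
\end{thebibliography}

\appendix

\section{Proof of the Reformulation (Proposition~\ref{prop})}\label{app:prop}

Write $\ell(x)=1+\log(1/x)$. For $x,x'\in(0,1]$, the definition of $\psi_\kappa$ gives
\begin{equation}\label{eq:psi}
\psi_\kappa(xx')\le\psi_\kappa(x)\psi_\kappa(x'),\qquad
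C^{-1}x^2\ell(x)^\kappa\le\psi_\kappa(x)\le Cx^2\ell(x)^\kappa,\qquad
\psi_\kappa(x)\le Cx^{3/2}.
\end{equation}

We use induction on $D$. For $D=0$, the bias of $A_0$ is at most $\E[|\phi|\one\{|\phi|>\tau\}]\le\tau B/T$. Its variance is at most $\E|\phi_\tau|^2/T\le\tau^2B/T^2$. (The variance of a vector means the trace of its covariance.) This proves (b) for $D=0$. Now let $D\ge1$, assume (b) at depth $D-1$, and put $\kappa=\kappa_{D-1}$.

\paragraph{The inner estimate.}
Let $\lambda_t(y)=\E[\psi_\kappa(|\phi_t|/t)\mid y_0=y]$ be the probability of heads, and put $\Lambda_t=\E\lambda_t(y_0)$. Define
\[
h_t(y)=f_0(y,\gamma_1(y;\phi_t))-f_0(y,\gamma_1(y;\phi_{t/2})).
\]
Since $x\le2\psi_\kappa(x)$ on $(1/2,1]$, applying \eqref{eq:stab} to the conditional problem gives
\begin{equation}\label{eq:h}
|h_t(y)|\le K^D\,\E\big[|\phi|\one\{t/2<|\phi|\le t\}\bigm| y\big]\le2K^Dt\lambda_t(y).
\end{equation}

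Fix $y$ with $\lambda=\lambda_t(y)>0$, and put $U=\lambda G/m$. Since $G$ is negative binomial, $U$ has mean $1$ and variance at most $1/m$. By \eqref{eq:psi} and the choice of $s_m$, we have $\psi_\kappa(1/s_m)\le C/m$. Hence, in both calls to $A_{D-1}(G,ts_m)$, the quantity $B$ is at most
\[
G\,\psi_\kappa(1/s_m)\,\lambda\le CU.
\]
By the induction hypothesis, given $y$ and $G$, both $u$ and $u'$ have root mean squared error at most $C(ts_m/G)(\sqrt U+U)$. Now
\[
R_{t,m}-\frac{h_t(y)}\lambda=\frac Gm\big(f_0(y,u)-f_0(y,u')-h_t(y)\big)+(U-1)\frac{h_t(y)}\lambda .
\]
Using the Lipschitz condition, $\E[U^2\mid y]\le2$, \eqref{eq:h} and $s_m^2\ge m$, we obtain
\begin{equation}\label{eq:R}
\E\big[\,|R_{t,m}-h_t(y)/\lambda|^2\bigm| y\big]\le Ct^2s_m^2/m^2 .
\end{equation}
The expected cost of $R_{t,m}$ given $y$ is at most $C\,\E[G\mid y]=Cm/\lambda$.

\paragraph{The increment.}
Given $y$, the inner estimates are computed with probability $\lambda_t(y)$. This cancels the factor $1/\lambda_t(y)$ in their cost, so $\Delta_{t,k}$ has expected cost at most $C2^k$.

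Put $e_k=2^{-k/2}(1+k)^{\kappa/2}$. By \eqref{eq:R}, together with \eqref{eq:h} when $k=0$, the conditional $L^2$ norm of $R_{t,2^k}-R_{t,2^{k-1}}$ is at most $Cte_k$. Therefore
\begin{equation}\label{eq:mom}
\E|\Delta_{t,k}|\le Ct\Lambda_te_k,\qquad \E|\Delta_{t,k}|^2\le Ct^2\Lambda_te_k^2 .
\end{equation}
The sum $\sum_{k\le n}\E\Delta_{t,k}$ telescopes to $\E[\lambda_tR_{t,2^n};\lambda_t>0]$. By \eqref{eq:h}, $h_t$ vanishes wherever $\lambda_t$ does. So \eqref{eq:R} gives
\begin{equation}\label{eq:tele}
\sum_{k\ge0}\E\Delta_{t,k}=\E h_t(y_0)=I(\phi_t)-I(\phi_{t/2}).
\end{equation}
For any $v>0$, the last bound in \eqref{eq:psi} gives
\begin{equation}\label{eq:geom}
\sum_{j:\,t_j\ge v}t_j\psi_\kappa(v/t_j)\le Cv^{3/2}\sum_{j:\,t_j\ge v}t_j^{-1/2}\le Cv .
\end{equation}
Thus $\sum_jt_j\Lambda_{t_j}\le C\E|\phi|$, and \eqref{eq:mom} yields the absolute bound in (a). By \eqref{eq:stab}, $I(\phi_t)$ tends to $I$ as $t\to\infty$ and to $0$ as $t\to0$. Summing \eqref{eq:tele} over $t=t_j$ completes the proof of (a).

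\paragraph{Cost and variance of $A_D$.}
The expected cost is at most
\[
C\sum_{\text{retained}}n_{jk}2^k= CT\sum_{j\ge0}(2j+1)(1+j)^{-3}\le CT.
\]
Put $x=|\phi|/\tau$. For $j\ge0$, \eqref{eq:psi} gives
\[
t_j^2\,\psi_\kappa(|\phi_{t_j}|/t_j)\le C\tau^2x^2\ell(x)^\kappa\,\one\{0<x\le2^{-j}\}.
\]
Only indices $j\le\log_2(1/x)$ contribute, so
\begin{equation}\label{eq:Q}
Q:=\sum_{j\ge0}(1+j)^{\kappa+4}t_j^2\Lambda_{t_j}
\le C\tau^2\,\E\big[x^2\ell(x)^{2\kappa+5};\,0<x\le1\big]\le C\tau^2B/T.
\end{equation}
The term of $A_D$ indexed by $(j,k)$ is a compound Poisson sum with mean $\E\Delta_{t_j,k}$ and variance $\E|\Delta_{t_j,k}|^2/n_{jk}$. These terms are independent. By \eqref{eq:mom},
\[
\operatorname{Var}A_D\le\frac CT\sum_{j\ge0}(1+j)^3t_j^2\Lambda_{t_j}\sum_{k\le2j}(1+k)^\kappa\le\frac{CQ}T\le\frac{C\tau^2B}{T^2}.
\]

\paragraph{Bias of $A_D$.}
By (a), the bias is at most the sum of $\E|\Delta_{t_j,k}|$ over the omitted pairs. For $j\ge0$ we have $\sum_{k>2j}e_k\le C2^{-j}(1+j)^{\kappa/2}$ and $t_j2^{-j}=t_j^2/\tau$. These pairs therefore contribute at most $CQ/\tau$.

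The pairs with $j<0$ contribute at most
\[
C\tau\,\E\sum_{i\ge1}2^i\psi_\kappa(2^{-i}x)\one\{x\le2^i\}\le C\tau\,\E\psi_\kappa(x).
\]
For $x\le1$, this uses submultiplicativity and $\sum_{i\ge1}2^i\psi_\kappa(2^{-i})<\infty$. For $x>1$, it uses \eqref{eq:geom}. Since $\psi_\kappa\le C\psi_{\kappa_D}$, we conclude that
\begin{equation}\label{eq:omit}
\sum_{\text{omitted}}\E|\Delta_{t_j,k}|\le C\tau B/T .
\end{equation}
This proves (b) and completes the induction. \qed

\section{Proof of Almost Sure Convergence (Theorem~\ref{thm:as})}\label{app:as}

For $D=0$, take $Y=\phi$. Otherwise take $\tau=1$, draw a pair $(j,k)$ with probability $\omega_{jk}\propto2^{-|j|}4^{-k}$, and return $Y=\Delta_{t_j,k}/\omega_{jk}$. Proposition~\ref{prop}(a) gives $\E|Y|\le C\sigma_1$ and $\E Y=I$. The expected cost is at most $C\sum\omega_{jk}2^k\le C$. The strong law of large numbers, applied to the outputs and to their costs, gives the remaining claims. \qed

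\section{Proof of the Convergence Rate (Theorem~\ref{thm:rate})}\label{app:rate}

The two pilot samples cost $2(D+1)T$, so the cost bound follows from Proposition~\ref{prop}(b).

\paragraph{The random threshold.}
We prove the following claim. Suppose that a continuous function $\psi$ satisfies \eqref{eq:shape}, that \eqref{eq:master} holds with $B=T\E\psi(|\phi|/\tau)$, and that this $\psi$ is used in \eqref{eq:pilot}. If $1<p\le2$ and $\psi(x)\le bx^p$ for all $x\ge0$, then
\begin{equation}\label{eq:claim}
\E|\hat I_T-I|^2\le Cb^{2/p}\sigma_p^2\,T^{2/p-2}.
\end{equation}
Note that $b\ge\psi(1)=1$. Write $X=|\phi|$, and for $s>0$ put
\[
g(s)=s\,\E\psi(X/s),\qquad H(s)=\E\min\{1,\psi(X/s)\}.
\]
Set $g(0)=\E X$ and $H(0)=\Pr(X>0)$. Since $\sqrt B+B\le1+2B$,
\begin{equation}\label{eq:cond}
\E\big[|\hat I_T-I|^2\bigm|\tau\big]^{1/2}\le C\big(\tau/T+g(\tau)\big).
\end{equation}
For $\tau=0$, the same bound follows from \eqref{eq:stab}.

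Equation \eqref{eq:pilot} implies $S^p\le b\sum_iX_i^p$. Hence
\begin{equation}\label{eq:tau}
\E\tau^2\le\E[SS']=(\E S)^2\le(bT)^{2/p}\sigma_p^2 .
\end{equation}
Next, $\psi(x)/x\le b^{1/p}\min\{1,\psi(x)\}^{1-1/p}$ for all $x>0$. For $x\le1$ this follows from $x\ge(\psi(x)/b)^{1/p}$, and for $x>1$ the left side equals $1$. H\"older's inequality now gives
\begin{equation}\label{eq:g}
g(s)\le b^{1/p}\sigma_pH(s)^{1-1/p},\qquad s\ge0.
\end{equation}

To bound $\E H(S)$, draw one more copy $X_{T+1}$, and let $S^+$ solve \eqref{eq:pilot} for all $T+1$ samples. Use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, and put $V=\psi(X_{T+1}/S^+)$. By exchangeability, $\E V\le1/(T+1)$. We claim that
\[
\min\{1,\psi(X_{T+1}/S)\}\le4V.
\]
This is clear if $X_{T+1}=0$ or $V\ge1/2$. Otherwise $\sum_{i\le T}\psi(X_i/S^+)>1/2$. By \eqref{eq:shape}, $2\psi(x)\le\psi(2x)\le4\psi(x)$. The first of these inequalities gives $S\ge S^+/2$, and the second then gives $\psi(X_{T+1}/S)\le4V$.

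It follows that $\E H(\tau)\le\E H(S)+\E H(S')\le8/T$. Since $2-2/p\le1$, Jensen's inequality and \eqref{eq:g} give
\[
\E g(\tau)^2\le b^{2/p}\sigma_p^2\,(8/T)^{2-2/p}.
\]
Together with \eqref{eq:cond} and \eqref{eq:tau}, this proves \eqref{eq:claim}.

\paragraph{The rates.}
For $\psi=\psi_{\kappa_D}$ and $p<2$, we may take
\[
b=C\sup_{u\ge0}e^{-(2-p)u}(1+u)^{\kappa_D}\le C(2-p)^{-\kappa_D}.
\]
This proves \eqref{eq:rate}. Now put $L=\log(eT)$ and take $p=2-1/(2L)$. Then $\sigma_p\le\sigma_2$ and $2/p-1\le1/(3L)$, so both $T^{2/p-1}$ and $(2L)^{\kappa_D(2/p-1)}$ are bounded. This proves \eqref{eq:rate2} with $a=\kappa_D$.

\paragraph{The modification for $D=1$.}
Here $\kappa=0$. Put $J=\lceil L^{2/5}\rceil$ and $\psi^*(x)=\min\{\psi_5(x),L^2x^2\}$, which satisfies \eqref{eq:shape}. We use $\psi^*$ in \eqref{eq:pilot}. The means of the increments with $j\ge J$ sum to $I(\phi_{t_J})$, and we replace these increments by ordinary MLMC differences.

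Specifically, let $P_k$ be $f_0(y,\cdot)$ evaluated at the average of $2^k$ conditional draws of $\phi_{t_J}$. Let $\Gamma_k=P_k-P_{k-1}$, computed at a common draw $y$, with $P_{-1}=0$. With $v=\E|\phi_{t_J}|^2$, the Lipschitz condition gives
\[
\E|\Gamma_k|^2\le Cv2^{-k},\qquad \sum_{k\ge0}\E\Gamma_k=I(\phi_{t_J}).
\]
Retain the $\Gamma_k$ with $2^k\le T$, using Poisson counts with means $T2^{-k}/L$. They have total expected cost at most $CT$ and total variance at most $CvL^2/T$. The omitted $\Gamma_k$ satisfy $\sum\E|\Gamma_k|\le C\sqrt{v/T}$.

Let $x=|\phi|/\tau$ and $B^*=T\E\psi^*(x)$. For $0<x\le2^{-J}$ we have $L^2\le J^5\le C\ell(x)^5$, so $vL^2\le C\tau^2B^*/T$. The sum \eqref{eq:Q}, restricted to $j<J$, is at most
\[
C\tau^2\,\E\big[x^2\min\{\ell(x),J\}^5;\,0<x\le1\big]\le C\tau^2B^*/T.
\]
The pairs with $j<0$ contribute at most $C\tau\E\psi_0(x)\le C\tau B^*/T$ to the bias, as before. Hence \eqref{eq:master} holds with $B^*$, and its right side also bounds the sum of the absolute means of all omitted increments.

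We can therefore apply \eqref{eq:claim}. Since $\psi^*\le\psi_5$, the bound \eqref{eq:rate} still holds. Since $\psi^*(x)\le L^2x^2$, we also obtain \eqref{eq:rate2} with $a=2$.

\paragraph{Removing the bias.}
Given $\tau>0$, select one increment at random as in Appendix~\ref{app:as}, giving $\Gamma_k$ a weight proportional to $4^{-k}$ when $D=1$. If the selected increment is omitted, generate it, divide it by its selection probability, and add it to $\hat I_T$. (For $D=0$, add one copy of $\phi-\phi_\tau$.) If $\tau=0$, add the variable $Y$ of Theorem~\ref{thm:as} instead.

The result has conditional mean $I$ given $\tau$, and the added term has expected cost at most $C$. By \eqref{eq:omit} and its counterpart for $D=1$, the conditional absolute mean of the added term is at most $C(\tau/T+g(\tau))$. We have already bounded this quantity in $L^2$. \qed

\section{Proof of Inherent Bias (Theorem~\ref{thm:bias})}

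Sufficiency is Theorem~\ref{thm:as}. For necessity, suppose that $f$ is not Lipschitz and that an unbiased scheme with output $Y$ exists. For $k\ge1$, choose $a_k\ne b_k$ with $|f(a_k)-f(b_k)|\ge2^k|a_k-b_k|$. Let $\Pr(y=k)=\pi_k>0$, where the $\pi_k$ decrease fast enough that
\[
\sum_k\pi_k\big(|a_k|+|b_k|+|f(a_k)|+|f(b_k)|\big)<\infty.
\]
Put $n_k=\lceil1/(\pi_k|f(a_k)-f(b_k)|)\rceil$. Then $n_k\pi_k|a_k-b_k|\le2^{-k}+\pi_k|a_k-b_k|$, so
\begin{equation}\label{eq:moves}
\sum_kn_k\pi_k|a_k-b_k|<\infty,\qquad \sum_kn_k\pi_k|f(a_k)-f(b_k)|=\infty.
\end{equation}

Let $\mathcal P$ be the set of families $P=(P_k)$ of finitely supported conditional laws such that $P_k$ has mean $a_k$ or $b_k$, and $\sum_k\pi_k\int|z|\,dP_k<\infty$. The scheme is unbiased on $\mathcal P$. Write $I_P$ for the target, and put
\[
u(P)=\E_PY^+,\qquad v(P)=\E_PY^-,\qquad W(P)=u(P)+v(P).
\]
These are finite, and $u(P)-v(P)=I_P$.

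\paragraph{Semicontinuity.}
Let $\delta(P,P')=\sup_k\mathrm{TV}(P_k,P'_k)$, where $\mathrm{TV}$ is total variation distance. Coupling the first $n$ draws shows that $\E_P[\min(Y^+,n)\one\{\text{cost}\le n\}]$ is $n^2$-Lipschitz with respect to $\delta$. These functions increase to $u(P)$. So $u$ is lower semicontinuous on $\mathcal P$, and likewise so is $v$.

\paragraph{A sequence of models.}
Suppose that $P_k$ has mean $w$, and let $w'$ be the other element of $\{a_k,b_k\}$. A \emph{move at $k$ of size $\eta\in(0,1]$} replaces $P_k$ by the law of $z+\xi(w'-w)/\eta$, where $z\sim P_k$ and $\xi$ is an independent Bernoulli$(\eta)$ variable. The new law is finitely supported and has mean $w'$. It lies within total variation distance $\eta$ of the old law, and its first absolute moment is larger by at most $|a_k-b_k|$.

Start from the family $P^0$ of point masses at the $a_k$. Make $n_1$ moves at $1$, then $n_2$ moves at $2$, and so on, obtaining $P^1,P^2,\dots$. The sizes are chosen as follows. Having reached $P^i$, choose $r_i>0$ such that, for $P'\in\mathcal P$,
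\begin{equation}\label{eq:lsc}
\delta(P',P^i)\le r_i\ \Longrightarrow\ u(P')\ge u(P^i)-2^{-i}\ \text{ and }\ v(P')\ge v(P^i)-2^{-i}.
\end{equation}
Give the next move the size $\eta_i=\min\{1,\min_{l\le i}2^{l-i-1}r_l\}$.

Each coordinate changes only finitely often, so there is a limiting family $P^\infty$. It belongs to $\mathcal P$ by the first part of \eqref{eq:moves}. Moreover, $\delta(P^j,P^i)\le\sum_{l\ge i}\eta_l\le r_i$ whenever $i<j\le\infty$.

By \eqref{eq:lsc}, the numbers $u(P^{i+1})-u(P^i)+2^{-i}$ and $v(P^{i+1})-v(P^i)+2^{-i}$ are nonnegative. Their sum is at least the absolute value of their difference, so
\[
W(P^{i+1})-W(P^i)\ge|I_{P^{i+1}}-I_{P^i}|-2^{1-i}.
\]
The second part of \eqref{eq:moves} now gives $W(P^i)\to\infty$. But \eqref{eq:lsc} also gives $W(P^\infty)\ge W(P^i)-2$ for every $i$. This contradicts $W(P^\infty)<\infty$. \qed

\section{Proof of Tightness (Theorem~\ref{thm:lower})}

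We use the standard two-point argument. Suppose that two models have targets at distance $\beta$, and that the runs of the scheme on them can be coupled to give equal outputs with probability at least $q$. Then one of the two MSEs is at least $q\beta^2/4$.

\paragraph{Part (a).}
Take $f_d(\cdot,w)=w$ and $\phi=y_0$, with $y_1,\dots,y_D$ constant. In the first model, $y_0=0$. In the second, $y_0=\rho^{-1/p}$ with probability $\rho=1/(8T)$, and $y_0=0$ otherwise. In the first model, the cost is at most $2T$ with probability at least $1/2$. In the second, the first $\lfloor2T\rfloor$ draws of $y_0$ all vanish with probability at least $3/4$. We may therefore take $q=1/4$ and $\beta=\rho^{1-1/p}$.

\paragraph{Part (b): the models.}
Put $L=1+\lfloor D^{-1}\log_2T\rfloor$ and $\mu=L/(2^{L+1}-2)$. Let $\nu$ give mass $\mu/(L\lambda)$ to each $\lambda\in\{2^{-1},\dots,2^{-L}\}$. This is a probability law with mean $\mu$. Set
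\[
\rho=\frac{(L/4)^D}{2T},\qquad \alpha=\frac\rho{\mu^D}\le\frac{2^{(L-1)D}}{2T}\le1,\qquad t=\frac{\rho^{-1/p}}{\sqrt2}.
\]
We define two models, indexed by $\zeta\in\{-1,1\}$. For $d<D$, let $y_d=(b_d,\lambda_d,\theta_d)$, and let $y_D=b_D$. Here $\lambda_d\sim\nu$ and the fair sign $\theta_d$ are drawn independently of each other, of $b_d$ and of the past. The variables $b_d\in\{-1,0,1\}$ are generated as follows.
\begin{itemize}
\item We have $b_0=\zeta$ with probability $\alpha$, and $b_0=0$ otherwise.
\item If $b_d=0$, then $b_{d+1}=0$.
\item If $b_d\ne0$, then $b_{d+1}$ is nonzero with probability $\lambda_d$. In that case it equals $\theta_d$ if $b_d=1$, and it is a fresh fair sign if $b_d=-1$.
\end{itemize}
Take $\phi=t(b_D,|b_D|)$ and $f_d(\cdot,(w_1,w_2))=(2|w_1|-w_2,\,w_2)$. These functions are $3$-Lipschitz and vanish at the origin. Since $\Pr(b_D\ne0)=\alpha\mu^D=\rho$, we have $\sigma_p=1$. Backward induction gives
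\[
\gamma_{d+1}=t\lambda_d\mu^{D-d-1}\big(\theta_d\one\{b_d=1\},\,|b_d|\big),\qquad
f_d(\cdot,\gamma_{d+1})=t\lambda_d\mu^{D-d-1}(b_d,|b_d|).
\]
Hence $I=t\rho(\zeta,1)$, and the two targets are at distance $\beta=\sqrt2\,\rho^{1-1/p}$.

\paragraph{Part (b): the coupling.}
Fix the tree. Since the $f_d$ do not depend on the path, the only data are the values of $\phi$ at the leaves of depth $D$. Consider a node of depth $d$ with $n$ such leaves in its subtree. We claim that the laws of their values given $b_d=1$ and given $b_d=-1$ are within total variation distance $r_dn$, where $r_d=(4\mu/L)^{D-d}$.

For $d=D$ this is trivial. Assume it for $d+1$, and let child $i$ of the node have $n_i$ leaves. The two laws for this child can be written as
\[
Q_i^\pm=(1-\delta_i)Q_i+\delta_i\tilde Q_i^\pm,\qquad \delta_i\le r_{d+1}n_i,
\]
where $Q_i$ does not depend on the sign. Call the child \emph{exposed} if its sign is nonzero and its leaves are generated from the second component. Given $\lambda_d=\lambda$, the children are exposed independently with probabilities $\lambda\delta_i$, whichever sign $b_d$ has.

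Only the signs of the exposed children affect the leaves. A single exposed child carries a fair sign under both values of $b_d$. So the two laws can be coupled to agree unless at least two children are exposed. With $x=r_{d+1}n$, this event has probability at most
\[
\sum_\lambda\nu(\lambda)\min\{1,\lambda^2x^2\}
=\frac\mu L\sum_\lambda\min\{1/\lambda,\lambda x^2\}\le\frac{4\mu x}L=r_dn.
\]
The inequality follows by summing the two geometric series over $\lambda x\ge1$ and $\lambda x<1$. This proves the claim.

Finally, sum over the nodes of depth $0$, each of which is nonzero with probability $\alpha$, and average over the tree. The expected number of leaves is at most $T$, so the data under the two models are within total variation distance $\alpha r_0T=\rho(4/L)^DT=1/2$. Taking $q=1/2$, one of the two MSEs is at least $\rho^{2-2/p}/4$. Since $L\ge\max\{1,D^{-1}\log_2T\}$, part (b) follows. \qed

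\end{document}
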